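# Learning the Unit Price from Patient Vehicles in V2G Networks: Collusion and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator that learns its unit price from the responses of electric vehicles (EVs) gives them a reason to mislead it, alone or together. We study $N$ EVs that stay for all $T$ slots and do not discount. They may talk freely, but they cannot observe one another's rates or the total rate, and they cannot make side payments. Preferences are independent across EVs and slots, with distributions unknown to the aggregator. We first show, for a fixed charging request, that every pricing policy with sublinear adversarial regret admits collusion. There are approximate equilibria, with vanishing slack, in which the profit per slot tends to zero. We then show that the aggregator can prevent this by adding noise to its own meter readings. Suppose that demand is smooth and strongly decreasing, clearing prices are interior, there are $M\le N/\log N$ exogenous request levels, and the known horizon satisfies $T\ge MN^2$. Then, in *every* Nash equilibrium and every sufficiently accurate approximate one, each EV's average rate, payment and utility are within $O(1/N)$ of their values under the clearing prices. The profit per slot thus changes by only $O(1)$, however long the game lasts. In the worst case, no mechanism brings both rates and utilities closer than order $1/N$.

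## I. INTRODUCTION

In a vehicle-to-grid (V2G) network, an aggregator delivers ancillary services by inducing many self-interested EVs to charge or discharge. Gao, Chen, Wang and Liu [1] showed that, for regular preference distributions, the optimal contract is a single unit price at which the expected total rate equals the service request. For unknown distributions, they gave an algorithm that learns the best price on a finite grid with logarithmic regret.

The learning guarantee assumes that each EV responds to the current price alone. However, the same EVs return in every slot, and their responses determine later prices. A patient EV can withhold demand to lower those prices. A patient fleet can go further, since a price that reacts accurately to demand also exposes and penalizes a member who leaves a cartel. It is therefore unclear whether a posted price can learn the optimal contract from the intelligent EVs for which that contract was designed.

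In this paper, we answer this question for undiscounted EVs with independent preferences, private meters and no side payments. There are three results.

1) *Accurate learning admits collusion.* For a fixed charging request, every policy with adversarial regret $o(T)$ has an $o(1)$-equilibrium in which the fleet obtains its energy almost for free (Theorem 1).

2) *A deliberate error of a few vehicles removes it.* We analyze a policy that sees only the total rate, perturbs it and publishes one anonymous price. Under smoothness, strong monotonicity and interiority assumptions, with $M\le N/\log N$ request levels and $T\ge MN^2$, all equilibria are within $O(1/N)$ per EV of the clearing outcome (Theorem 2 and Corollary 1). Prices may be vectors, and EVs may be heterogeneous with nonconvex constraints.

3) *The order $1/N$ is optimal* for rates and utilities. This holds even if the aggregator may use any mechanism and select the equilibrium (Theorem 3).

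For the model of [1] with a Lipschitz, positive density, requests of order $N$ and $T\ge N^3$, the restriction on $M$ can be removed. Every equilibrium then gives the profit of the contract of [1] up to $O(1)$ per slot, and at most $1+o(1)$ times its mean square residue (Corollary 2).

Section II reviews earlier work, and Section III defines the game. Sections IV, V and VI prove the three results in turn. Section VII concludes.

## II. RELATED WORK

Online pricing for demand response has been studied with customers who respond myopically [1]–[3]. Forward-looking buyers have mainly been studied in repeated auctions. Amin *et al.* [4] showed that one buyer who does not discount can force linear regret. Dai *et al.* [5] obtained $\tilde O(\sqrt T)$ regret in constrained allocation, for discounting agents and in a selected equilibrium. Kanoria and Nazerzadeh [6] obtained approximate incentive compatibility with personalized reserve prices.

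The use of noise to limit manipulation comes from differential privacy [7]. It has been applied to dual price updates [8] and to learning auctions [9], [10]. Our algorithm is of this kind: it is a Robbins–Monro iteration [11] run on perturbed readings. Our contribution is the guarantee, which has the optimal order and covers all equilibria of an undiscounted game in which the same agents act in every slot.

A second body of work concerns repeated games. Green [12] showed that large dynamic markets can sustain noncompetitive equilibria and that noise can undo them. Pai *et al.* [13] quantified this effect through differential privacy, with bounds that grow with patience. Sannikov and Skrzypacz [14] showed that Brownian monitoring can destroy collusion. Closest to our method, Sugaya and Wolitzky [15] bounded the gain from a deviation in terms of its $\chi^2$ detectability and the variance of equilibrium payoffs. Lemma 2 adapts their idea to a game whose state is the learner's price. We then show that, under our policy, both factors are controlled by the very loss that they bound. The resulting inequality closes on itself and yields the rate $1/N$.

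The cartel of Theorem 1 is a dynamic counterpart of Wilson's low-price equilibria in share auctions [16]. The order $1/N$ is also the order of bid shading in static double auctions [17]. Theorem 3 uses the envelope argument of mechanism design [18].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. V2G System Model

There are $N\ge2$ EVs and $T$ slots. The request $\Delta_t$ in slot $t$ is one of $M$ known vectors $Nq^1,\dots,Nq^M\in\mathbb R^d$. We call its index $j_t$ the *level*. Each level has a known compact convex set of prices $P^j$.

A type $\theta$ specifies a compact set $R(\theta)$ of feasible rates, which contains $0$ and lies in the Euclidean unit ball. It also specifies a value $v(\theta,r)$, continuous in $r$, with $v(\theta,0)=0$. At unit price $p$, the utility is $v(\theta,r)-p\cdot r$. All objects are assumed measurable.

The model of [1] has $d=1$, with the maximum rates normalized to one. For charging, $R=[0,1]$ and $v=\theta r$. For discharging, $R=[-1,0]$ and $v=(c_0+\theta)r$, where $c_0$ is the discharging cost. With $d>1$, a slot can represent a day, and $R(\theta)$ can encode arrival, departure and battery limits within that day.

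The *environment* $\omega$ consists of the sequence $(j_t)$, the type distributions $F_i^j$ of each EV $i$ at each level $j$, and any signals about these that the EVs receive during the game. It is drawn at the outset from a prior shared by the EVs, which may be a point mass. The aggregator does not know this prior. It commits to a policy, and slot $t$ proceeds as follows.

1) The aggregator announces $j_t$ and a price $p_t\in P^{j_t}$.
2) The EVs may exchange messages, directly or through a randomizing mediator.
3) Each EV privately and independently draws $\theta_{i,t}\sim F_i^{j_t}$ and chooses $r_{i,t}\in R(\theta_{i,t})$.
4) The aggregator observes $X_t=\sum_i r_{i,t}$ and earns $p_t\cdot X_t$. Its backup resources cover the residue $\Delta_t-X_t$.

An EV observes neither $X_t$ nor the rates of the others, and there are no side payments. Let $\mathcal F_t$ denote everything that precedes step 3 of slot $t$, including $\omega$.

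Fix a measurable utility-maximizing rate $r^*(\theta,p)$, and define

$$s_i^j(p)=\mathbb E_{\theta\sim F_i^j}\max_{r\in R(\theta)}\{v(\theta,r)-p\cdot r\},\qquad D_i^j(p)=\mathbb E_{\theta\sim F_i^j}\,r^*(\theta,p),\qquad D^j=\frac1N\sum_iD_i^j .$$

Wherever $s_i^j$ is differentiable, $D_i^j=-\nabla s_i^j$. The aggregator knows $N$, $T$ and the constants $0<m\le1\le L$ in the following assumptions, which refer to every $\omega$, $i$ and $j$.

**Assumption 1.** *We have $|v|\le L$, and $|p|\le L$ on $P^j$. The function $s_i^j$ has an $L$-Lipschitz gradient on $\mathbb R^d$. On $P^j$,*

$$(D^j(p)-D^j(p'))\cdot(p-p')\le-m|p-p'|^2,$$

*and there is a clearing price $\bar p^j\in P^j$ with $D^j(\bar p^j)=q^j$.*

**Assumption 2.** *The set $P^j$ contains the ball of radius $1/L$ around $\bar p^j$. For some matrix $H_i^j$,*

$$|D_i^j(p)-D_i^j(\bar p^j)+H_i^j(p-\bar p^j)|\le L|p-\bar p^j|^2\quad\text{on }P^j .$$

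### B. Game-Theoretic Formulation

**Definition 1** (Equilibrium). *For $0\le\varepsilon\le1$, a strategy profile is an $\varepsilon$-equilibrium if no EV can raise its expected total utility by more than $\varepsilon T$ by changing its messages and rates.*

Strategies may be randomized and may depend on an EV's entire private history. The case $\varepsilon=0$ is (Bayesian) Nash equilibrium.

Let $A_i$, $W_i$ and $V_i$ be the time averages of the realized rate, payment and utility of EV $i$. Write $p_t^*=\bar p^{j_t}$. Our benchmark is price-taking behavior at these prices:

$$A_i^*=\frac1T\sum_tD_i^{j_t}(p_t^*),\qquad W_i^*=\frac1T\sum_tp_t^*\cdot D_i^{j_t}(p_t^*),\qquad V_i^*=\frac1T\sum_ts_i^{j_t}(p_t^*).$$

In the setting of [1, Theorem 1], this is the outcome of the optimal contract. The aggregator's profit per slot is $\sum_iW_i$, and the average residue is $\sum_i(A_i^*-A_i)$.

To measure departures from price taking, let $r^*_{i,t}=r^*(\theta_{i,t},p_t)$ and

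$$\lambda_{i,t}=s_i^{j_t}(p_t)-\mathbb E[v(\theta_{i,t},r_{i,t})-p_t\cdot r_{i,t}\mid\mathcal F_t],\qquad \alpha_i=\frac1T\sum_t\mathbb E\lambda_{i,t},\qquad\alpha=\frac1N\sum_i\alpha_i .$$

Thus $\lambda_{i,t}\in[0,4L]$ is the current utility that EV $i$ gives up. We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Unless stated otherwise, $C$ denotes a constant that depends only on $d,m,L$ and may change between occurrences.

## IV. NO-REGRET PRICING ADMITS COLLUSION

Consider a single request $\Delta=Nq$. A natural way to guard against arbitrary responses is to require the following standard guarantee for price updates.

**Definition 2** (Adversarial Regret). *A policy has regret at most $bT$ if, for every strategy profile and every $p\in P$,*

$$\mathbb E\sum_t(p-p_t)\cdot(X_t-\Delta)\le bT. \tag{1}$$

Projected gradient updates achieve $b=O(N/\sqrt T)$ [19]. This notion differs from the stochastic regret of [1], which presumes myopic responses. We show that the guarantee itself enforces a cartel.

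**Theorem 1.** *Consider the charging model of [1] with a common continuous distribution $F$ on $[\underline\theta,\bar\theta]$ that is known to the EVs. Let $P=[0,\bar\theta]$ and $q=1-F(p^*)>0$ for some $p^*>0$. If a policy has regret at most $bT$, then there is a profile of stationary threshold strategies from which no EV can gain more than*

$$\varepsilon=b+2\sqrt{bq\bar\theta}$$

*per slot, and under which the expected profit per slot is at most $\Delta\sqrt{b\bar\theta/q}$. The benchmark profit is $\Delta p^*$.*

*Proof:* At price $p$, let each EV charge exactly when its type lies in the top fraction

$$y(p)=q-\frac{qp}{(N-1)\bar\theta}\in[0,q]$$

of $F$. Put $w=\mathbb E[\theta\mathbf 1(\theta\ge p^*)]=s(p^*)+p^*q$.

Suppose that one EV uses an arbitrary strategy, and let $y_t$ be its expected rate given $\mathcal F_t$. Then $\mathbb E[X_t-\Delta\mid\mathcal F_t]=y_t-q-qp_t/\bar\theta$. Since $\theta r\le(\theta-p^*)^++p^*r$, its conditional expected utility is at most

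$$w+p^*(y_t-q)-p_ty_t=w+(p^*-p_t)\,\mathbb E[X_t-\Delta\mid\mathcal F_t]-qp_t\Big(1-\frac{p^*-p_t}{\bar\theta}\Big).$$

The subtracted term is nonnegative. By (1) with $p=p^*$, no deviation earns more than $w+b$ per slot.

If all EVs conform, then $\mathbb E[X_t-\Delta\mid\mathcal F_t]\le-qp_t/\bar\theta$. Now (1) with $p=0$ gives $\sum_t\mathbb Ep_t^2\le b\bar\theta T/q$, so the expected average price is at most $\sqrt{b\bar\theta/q}$. Since $y(p)\le q$, the profit bound follows.

A conforming EV has expected value at least $w-\bar\theta(q-y(p_t))\ge w-qp_t$, and its expected payment is at most $qp_t$. It therefore earns at least $w-2\sqrt{bq\bar\theta}$ per slot. ■

The bounds do not improve with $N$, and the cartel needs neither messages nor memory. An EV that takes more energy obliges the learner to raise the price.

## V. LEARNING THE UNIT PRICE IN EVERY EQUILIBRIUM

Theorem 1 suggests that the aggregator should be unable to notice the long-run behavior of any one EV. Algorithm 1 achieves this by adding noise whose sum over the horizon is of order $T$, which corresponds to a constant number of EVs per slot.

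Its parameters are an integer block length $1\le K\le\min\{N,T\}$, a constant $\eta\in(0,1/4]$, and positive step sizes with

$$\gamma_1\le m/L^2,\qquad 0\le1/\gamma_{k+1}-1/\gamma_k\le m/4 . \tag{2}$$

---

**Algorithm 1 : Learning the Unit Price from Masked Readings**

1: For each level $j$, fix an initial price $p^j\in P^j$. Group the slots of that level, as they occur, into consecutive blocks of $K$ slots.

2: In slot $t$, publish the current price of level $j_t$.

3: When the $k$th block $B$ of level $j$ is complete, draw an independent $Z_B\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=KT/\eta^2$, and keep it secret.

4: Set $Y_B=\sum_{t\in B}X_t+Z_B$. Replace $p^j$ by the Euclidean projection of $p^j+\gamma_k\big(Y_B/(NK)-q^j\big)$ onto $P^j$.

---

Assumption 1 is in force throughout this section. Sums over $B$ range over complete blocks. These are determined by $\omega$, and there are at most $T/K$ of them. Define

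$$\mu=\frac{MK}{T\gamma_1}+\frac M{N^2}\sum_{k\le T/K}\gamma_k,\qquad \nu=\begin{cases}1/K+\mu,&\text{if Assumption 2 is imposed,}\\ 1/K+\sqrt\mu,&\text{otherwise.}\end{cases}$$

Since $\mu\ge K/T$, we have $\nu\ge1/\sqrt T$ in both cases. Constants written $C_\eta$ may also depend on $\eta$.

We first record that statements about all approximate equilibria are not vacuous.

**Proposition 1.** *If the prior of $\omega$ has finite support, then Algorithm 1 has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*Proof:* See Appendix B. ■

The analysis rests on three lemmas. The first says that an EV which gives up little utility is close to price taking. Let

$$\kappa_{i,t}=\mathbb E\big[|r^*_{i,t}-r_{i,t}|\,\big|\,\mathcal F_t\big],\qquad h_{i,B}=\sum_{t\in B}(r^*_{i,t}-r_{i,t}).$$

**Lemma 1.** *For every strategy profile, $\kappa_{i,t}\le2d\sqrt{L\lambda_{i,t}}$ and*

$$\mathbb E\sum_B|h_{i,B}|^2\le CKT(\alpha_i+K^{-2}).$$

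*Proof:* Fix a slot and omit the indices. Let $u(p)$ be the maximal utility of the realized type at price $p$, and let $\ell$ be the realized loss from choosing $r$. For a coordinate vector $e$ and $\delta>0$, put

$$J_\pm=u(p\pm\delta e)-u(p)\pm\delta e\cdot r^*\ge0 .$$

Feasibility of $r$ gives $u(p\pm\delta e)\ge u(p)-\ell\mp\delta e\cdot r$. Hence $\delta|e\cdot(r^*-r)|\le J_++J_-+\ell$.

Smoothness of $s$ gives $\mathbb E[J_\pm\mid\mathcal F_t]\le L\delta^2/2$, so the conditional mean of $|e\cdot(r^*-r)|$ is at most $L\delta+\lambda/\delta$. Optimizing over $\delta$ and summing over coordinates proves the first claim.

Now condition on $\omega$, and split each $|r_t^*-r_t|\le2$ into $\kappa_t$ and a martingale difference. Using $4\kappa\le2K\kappa^2+2/K$, we obtain

$$\mathbb E|h_B|^2\le2K\sum_{t\in B}\mathbb E\kappa_t^2+4\sum_{t\in B}\mathbb E\kappa_t\le4K\sum_{t\in B}\mathbb E\kappa_t^2+2 .$$

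Sum over blocks, apply the first claim, and average over $\omega$. ■

The second lemma, which follows the idea of [15], limits the sacrifice that an equilibrium can demand. Define

$$U_i=\frac1T\sum_t\big(s_i^{j_t}(p_t)-s_i^{j_t}(p_t^*)-\lambda_{i,t}\big).$$

Since $s_i^j$ is $1$-Lipschitz, $|U_i|\le6L$.

**Lemma 2.** *In every $\varepsilon$-equilibrium,*

$$\alpha_i\le C\eta\,(\sqrt{\alpha_i}+1/K)\,\|U_i\|+C\sqrt\varepsilon .$$

*Proof:* Fix $\beta\in(0,1]$ and consider the following deviation. For each block, complete or not, EV $i$ tosses an independent coin $c_B\in\{0,1\}$ with mean $\beta$. It simulates its equilibrium strategy as if it had always used the prescribed rates, and it sends the prescribed messages. Physically, it uses $r^*_{i,t}$ in blocks with $c_B=1$ and the prescribed rate in the others.

Let the *record* consist of $\omega$, the types, the messages, the prescribed rates, the readings $Y_B$ and the prices. Given the coins, each entry of the record is generated from earlier entries exactly as in equilibrium, except that the mean of $Y_B$ is shifted by $c_Bh_{i,B}$. The law of the record therefore has density $\prod_B(1+c_B\xi_B)$ with respect to its equilibrium law, where

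$$\xi_B=\exp\Big(\frac{h_{i,B}\cdot Z_B}{\sigma^2}-\frac{|h_{i,B}|^2}{2\sigma^2}\Big)-1$$

and $Z_B$ is $Y_B$ minus the total prescribed rate in $B$. All expectations below refer to the equilibrium law.

Given the record before $Y_B$, the variable $\xi_B$ has mean zero. Since $|h_{i,B}|\le2K$, its conditional second moment is

$$e^{|h_{i,B}|^2/\sigma^2}-1\le2|h_{i,B}|^2/\sigma^2\le8\eta^2K/T\le K/(2T). \tag{3}$$

Let $S=\sum_B\xi_B$. Orthogonality and Lemma 1 give

$$\|S\|\le C\eta(\sqrt{\alpha_i}+1/K). \tag{4}$$

Order the blocks by completion time, and let $\Lambda=\prod_B(1+\beta\xi_B)$. Given $\omega$, every initial partial product $\Lambda'$ has mean one. By (3), its second moment is at most $e^{\beta^2/2}\le1+\beta^2$. Hence $\mathbb E[(\Lambda'-1)^2\mid\omega]\le\beta^2$. Writing $\Lambda_{<B}$ for the product over earlier blocks, we have

$$\Lambda-1-\beta S=\beta\sum_B(\Lambda_{<B}-1)\xi_B .$$

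Orthogonality and (3) then give $\|\Lambda-1-\beta S\|\le\beta^2$.

In a slot $t$ of block $B$, the deviator's conditional expected utility is $s_i^{j_t}(p_t)-(1-c_B)\lambda_{i,t}$. The law of the record up to that slot does not depend on $c_B$, and the law of $\omega$ does not depend on any coin. Let $\Lambda_{<t}$ be the product over blocks completed before slot $t$. Averaging over the coins, the gain per slot is

$$\mathbb E[(\Lambda-1)U_i]+\frac\beta T\sum_t\mathbb E[\Lambda_{<t}\lambda_{i,t}]\ \ge\ -\beta\|S\|\,\|U_i\|+\beta\alpha_i-10L\beta^2 .$$

This gain is at most $\varepsilon$. Divide by $\beta$ and use (4). Take $\beta=\sqrt\varepsilon$, or let $\beta\to0$ if $\varepsilon=0$. ■

The third lemma says that a fleet which sacrifices little cannot move prices much. Call functions $\phi_t:P^{j_t}\to\mathbb R$ *admissible* if they are determined by $\omega$ and are $1$-Lipschitz. When Assumption 2 is imposed, we also require vectors $b_t$ with $|b_t|\le1$ such that

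$$|\phi_t(p)-\phi_t(p_t^*)-b_t\cdot(p-p_t^*)|\le|p-p_t^*|^2 .$$

**Lemma 3.** *For every strategy profile and every admissible family,*

$$\frac1T\sum_t\mathbb E|p_t-p_t^*|^2\le C\alpha+C_\eta(K^{-2}+\mu), \tag{5}$$

$$\Big\|\frac1T\sum_t\big(\phi_t(p_t)-\phi_t(p_t^*)\big)\Big\|\le C\sqrt\alpha+C_\eta\nu . \tag{6}$$

*Proof:* See Appendix A. ■

The coefficient of $\sqrt\alpha$ in (6) does not depend on $\eta$. This allows us to combine the three lemmas.

**Theorem 2.** *There is a constant $\eta=\eta(d,m,L)>0$ with the following property. Let Assumption 1 hold, and run Algorithm 1 with this $\eta$, any $K\le\min\{N,T\}$, and any steps satisfying (2). Put $\rho=\nu+\varepsilon^{1/4}$. Then, for every prior, every $\varepsilon$-equilibrium and every EV $i$,*

$$\alpha_i\le C\rho^2,\qquad \|A_i-A_i^*\|+\|W_i-W_i^*\|+\|V_i-V_i^*\|\le C\rho, \tag{7}$$

*and*

$$\frac1T\sum_t\mathbb E\Big[|p_t-p_t^*|^2+\frac{|\mathbb E[X_t\mid\mathcal F_t]-\Delta_t|^2}{N^2}\Big]\le C(\mu+\rho^2). \tag{8}$$

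*Proof:* The functions $s_i^{j_t}/L$ are admissible. The time average of $\lambda_{i,t}$ lies in $[0,4L]$ and has mean $\alpha_i$, so its norm is at most $\sqrt{4L\alpha_i}$. By (6),

$$\|U_i\|\le C(\sqrt\alpha+\sqrt{\alpha_i})+C_\eta\nu .$$

Substitute this into Lemma 2, and use $1/K\le\nu$ and $2xy\le x^2+y^2$. We obtain

$$\alpha_i\le C_1\eta(\alpha_i+\alpha)+C_\eta\nu^2+C\sqrt\varepsilon, \tag{9}$$

where $C_1\ge1$ depends only on $d,m,L$. Fix $\eta=1/(4C_1)$. Averaging (9) over $i$ gives $\alpha\le\alpha/2+C\rho^2$, so $\alpha\le C\rho^2$. Returning to (9) gives $\alpha_i\le C\rho^2$.

Given $\mathcal F_t$, the expected rate, payment and utility of EV $i$ equal

$$D_i^{j_t}(p_t),\qquad p_t\cdot D_i^{j_t}(p_t),\qquad s_i^{j_t}(p_t),$$

up to errors of at most $C(\kappa_{i,t}+\lambda_{i,t})\le C\sqrt{\lambda_{i,t}}$. The time averages of these errors have norm at most $C\sqrt{\alpha_i}$. After division by a constant, each coordinate of the three displayed functions is admissible, so (6) applies to it. The realized quantities differ from their conditional means by bounded martingale differences, whose averages have norm at most $C/\sqrt T\le C\nu$. This proves (7).

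Finally,

$$|\mathbb E[X_t\mid\mathcal F_t]-\Delta_t|\le NL|p_t-p_t^*|+\sum_i\kappa_{i,t}.$$

Together with (5) and Lemma 1, this proves (8). ■

Inequality (9) explains why a constant $\eta$ suffices. Up to the learning error, a cartel whose members each sacrifice $\alpha$ can generate rewards and punishments of order $\sqrt\alpha$. It detects cheating with strength of order $\eta\sqrt\alpha$. It can therefore enforce a sacrifice of order only $\eta\alpha$, which is less than it needs.

We next choose the parameters. The steps

$$\gamma_k=\frac4{m(k+k_0)},\qquad k_0=\Big\lceil\frac{4L^2}{m^2}+\frac T{N^2K}\Big\rceil \tag{10}$$

satisfy (2). They give $1/\gamma_1\le C(1+T/(N^2K))$ and $\sum_{k\le T/K}\gamma_k\le(4/m)\log(1+N^2)$. Hence

$$\mu\le C\Big(\frac{MK}T+\frac{M\log N}{N^2}\Big). \tag{11}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $T\ge M$. Use (10) and $K=\min\{N,\lceil\sqrt{T/M}\rceil\}$. Then (7) holds with*

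$$\rho\le C\Big(\frac1N+\frac{M\log N}{N^2}+\sqrt{\frac MT}+\varepsilon^{1/4}\Big).$$

*If $M\le N/\log N$, $T\ge MN^2$ and $\varepsilon\le N^{-4}$, then $\rho\le C/N$. In that case, the average residue and the difference between the profit per slot and its benchmark both have norm at most $C$.*

*Proof:* Use (11), $1/K\le1/N+\sqrt{M/T}$ and $MK/T\le2\sqrt{M/T}$. For the last claim, sum (7) over $i$. ■

We now return to [1], where requests can take many more values.

**Corollary 2.** *Consider the charging and discharging model of [1], with known $c_0$ and known support $[\underline\theta,\bar\theta]$, where $\underline\theta<0<\bar\theta$. Suppose that the density of $F$ is $L$-Lipschitz on this support and takes values in $[m,L]$. Let $q_t=\Delta_t/N$ be any fixed sequence, revealed online, with $-F(0)\le q_t\le1-F(0)$ and $|q_t|\ge c>0$.*

*If $T\ge N^3$, there is a posted-price policy, not depending on $F$, such that the following hold in every $N^{-4}$-equilibrium.*

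1) *The expected profit per slot is within $C$ of that of the threshold contract of [1].*
2) *The mean square residue $\frac1T\sum_t\mathbb E(X_t-\Delta_t)^2$ exceeds that of the same contract, which is of order $N$, by at most $CN^{2/3}\log N$.*

*Here $C$ depends only on $m,L,c,c_0$ and the support.*

*Proof:* For bounded $N$ the claims are trivial, so let $N$ be large. Round each $q_t$, independently and without bias, to an adjacent multiple of $N^{-2/3}$. Treat the rounded sequence as part of $\omega$, so that $M=O(N^{2/3})$. Use the price set $[\underline\theta,\bar\theta]$ for charging and its translate by $c_0$ for discharging.

The demand functions are $1-F(p)$ and $-F(p-c_0)$. After enlarging $L$, both assumptions hold at every level that occurs. Run Algorithm 1 with $K=N$ and (10). By (11), $\mu\le CN^{-4/3}\log N$ and $\rho\le C/N$.

The benchmark profit per EV is $q$ times the clearing price for $q$. On each of the two ranges of requests, this function has a Lipschitz derivative. Unbiased rounding therefore changes its mean by $O(N^{-4/3})$. Together with (7), this proves the first claim.

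Let $e_t=|\mathbb E[X_t\mid\mathcal F_t]-\Delta_t|$, where $\Delta_t$ is the unrounded request. By (8), the time average of $\mathbb Ee_t^2$ is at most $CN^{2/3}\log N$. Given $\mathcal F_t$, the rates are independent, have the same sign, and have absolute value at most one. With $y_t=|\mathbb E[X_t\mid\mathcal F_t]|/N$, it follows that

$$\operatorname{Var}(X_t\mid\mathcal F_t)\le Ny_t(1-y_t)\le N|q_t|(1-|q_t|)+e_t .$$

The threshold contract has mean square residue $N|q_t|(1-|q_t|)$. The excess is thus at most $e_t+e_t^2\le1+2e_t^2$. ■

Constant steps show that Theorem 1 identifies the right order of regret.

**Corollary 3.** *Let $M=1$ and $T\ge N^3$, and let Assumptions 1 and 2 hold. Take $K=N$ and $\gamma_k=\gamma=mN^2/(L^2T)$. Then Algorithm 1 has adversarial regret at most $CT$, and every $N^{-4}$-equilibrium satisfies (7) with $\rho\le C/N$.*

*Proof:* Here $\mu\le C/N$, which gives the second claim. Let $p_{(k)}$ be the price in block $k$, and let $G_k=Y_B/N^2-q$ for that block. Projection is nonexpansive, so for every $p\in P$,

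$$2\gamma(p-p_{(k)})\cdot G_k\le|p_{(k)}-p|^2-|p_{(k+1)}-p|^2+\gamma^2|G_k|^2 .$$

The noise has conditional mean zero, and $\mathbb E|G_k|^2\le4+dT/(\eta^2N^3)\le CT/N^3$. Sum over the at most $T/N$ complete blocks and multiply by $N^2/(2\gamma)$. An incomplete block adds at most $CN^2$. The regret is therefore at most $C(N^2/\gamma+\gamma T^2/N^2+N^2)\le CT$. ■

Thus regret of order one per slot, compared with the trivial order $N$, is compatible with nearly competitive play in all equilibria. By Theorem 1, vanishing regret per slot is not, once arbitrarily small slack is allowed.

## VI. A MATCHING LOWER BOUND

We now show that the order $1/N$ in (7) cannot be improved by any other design.

Let $d=M=1$, $R=[0,1]$, $v=\theta r$, $P=[0,1]$ and $\Delta=N/2$. The parameters $a_1,\dots,a_N$ are independent and uniform on $[1/4,3/4]$, and EV $i$ learns only $a_i$. Its types are uniform on $[a_i-1,a_i+1]$.

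On $P$, we have $D_i(p)=(1+a_i-p)/2$. The clearing price is the mean $\bar a$ of the parameters, and both assumptions hold with $m=1/2$ and $L=4$.

**Theorem 3.** *In this instance, for every $T$, every mechanism, every $\varepsilon$-equilibrium and every EV $i$,*

$$\mathbb E|A_i-A_i^*|+\mathbb E|V_i-V_i^*|\ge\frac1{48N}-4\sqrt\varepsilon .$$

*The mechanism may collect reports, observe individual rates and charge personalized integrable payments.*

*Proof:* The benchmark satisfies

$$A_i^*=\frac{1+a_i-\bar a}2\ge\frac14,\qquad V_i^*=(A_i^*)^2,\qquad\frac{\partial V_i^*}{\partial a_i}=\Big(1-\frac1N\Big)A_i^* .$$

Let $\psi(a)=(a-\frac14)(\frac34-a)$. This function vanishes at both endpoints and satisfies $0\le\psi\le1/16$, $|\psi'|\le1/2$ and $\mathbb E\psi(a_i)=1/24$. Integration by parts gives

$$\mathbb E[\psi'(a_i)V_i^*+\psi(a_i)A_i^*]=\frac1N\mathbb E[\psi(a_i)A_i^*]\ge\frac1{96N}. \tag{12}$$

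Let $A(a)$ and $V(a)$ be the equilibrium means of $A_i$ and $V_i$ given $a_i=a$. For $\delta\in(0,1]$, the map $a\mapsto a+\delta\psi(a)$ is an increasing bijection of $[1/4,3/4]$. An EV with parameter $a+\delta\psi(a)$ can subtract $\delta\psi(a)$ from each of its types and imitate parameter $a$. It then earns $V(a)+\delta\psi(a)A(a)$ per slot. After a change of variables, the equilibrium condition gives

$$\mathbb E[(1+\delta\psi')(V+\delta\psi A)]\le\mathbb EV+\varepsilon .$$

Hence $\mathbb E[\psi'V+\psi A]\le\varepsilon/\delta+\delta$ for all such $\delta$, so this expectation is at most $2\sqrt\varepsilon$. Subtracting from (12) yields

$$\tfrac12\mathbb E|V_i-V_i^*|+\tfrac1{16}\mathbb E|A_i-A_i^*|\ge\frac1{96N}-2\sqrt\varepsilon,$$

which implies the claim. ■

## VII. CONCLUSIONS

We have studied how an aggregator can learn its unit price from EVs that understand the learning rule and do not discount the future. Policies with sublinear adversarial regret admit approximate equilibria in which the profit per slot vanishes. Under our regularity assumptions and for long horizons, masking the total rate confines every equilibrium to within $O(1/N)$ per EV of the clearing outcome. No mechanism attains a better order for both rates and utilities.

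The positive result uses a known horizon, exogenous requests, independent types, private meters and the absence of side payments. We have not optimized the required horizon or the $N^{2/3}\log N$ term in Corollary 2. Battery states that carry over between slots remain to be treated.

## APPENDIX A: PROOF OF LEMMA 3

Put $g_k=m\gamma_k/2$. By (2), $g_k\le1/2$ and $0\le1/g_{k+1}-1/g_k\le1/2$.

*Step 1: A recursion.* If nonnegative numbers satisfy $y_{k+1}\le(1-g_k)y_k+g_ku_k$ for $k\le n$, then

$$\sum_{k=1}^{n+1}y_k\le\frac{2y_1}{g_1}+2\sum_{k=1}^nu_k . \tag{13}$$

To see this, add the inequalities $y_k\le(y_k-y_{k+1})/g_k+u_k$ and $y_{n+1}\le y_{n+1}/g_{n+1}$. On the right, each $y_k$ with $k\ge2$ has coefficient at most $1/2$.

*Step 2: Stability of the prices.* Fix a level and omit its index. Let $\Phi_k(p)=p+\gamma_k(D(p)-q)$. By Assumption 1 and (2), for $p,p'\in P$,

$$|\Phi_k(p)-\Phi_k(p')|^2\le(1-2m\gamma_k+L^2\gamma_k^2)|p-p'|^2\le(1-2g_k)|p-p'|^2 . \tag{14}$$

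In particular, $\Phi_k$ is $(1-g_k)$-Lipschitz.

Consider two runs of the iteration that projects $\Phi_k(p)+\gamma_k\zeta_k$ onto $P$, with the same initial price and arbitrary inputs $\zeta_k$ and $\zeta'_k$. By convexity of the square, their squared distances satisfy the recursion of Step 1 with $y_1=0$ and $u_k=4|\zeta_k-\zeta_k'|^2/m^2$. Each price is used in at most $K$ slots. Summing (13) over levels gives the pathwise bound

$$\sum_t|p_t-p_t'|^2\le\frac{8K}{m^2}\sum_B|\zeta_B-\zeta_B'|^2 . \tag{15}$$

*Step 3: Removing the EVs' behavior.* In Algorithm 1, the input is $w_B+z_B$. Here $z_B=Z_B/(NK)$ has coordinate variance $\tau^2=T/(\eta^2N^2K)$, and

$$w_B=-\frac1{NK}\sum_ih_{i,B}+\frac1{NK}\sum_{t\in B}\sum_i\big(r^*_{i,t}-D_i^{j_t}(p_t)\big).$$

The square of the first term is at most $\sum_i|h_{i,B}|^2/(NK^2)$. Given $\omega$, the summands of the second term are orthogonal, so that term has second moment at most $1/(NK)\le K^{-2}$.

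Let $\hat p_t$ be the prices generated by the inputs $z_B$ alone. Lemma 1 and (15) give

$$\frac1T\sum_t\mathbb E|p_t-\hat p_t|^2\le C(\alpha+K^{-2}). \tag{16}$$

Given $\omega$, the prices $\hat p_t$ depend only on the independent Gaussian vectors $z_B$. Expectations in the remaining steps are conditional on $\omega$.

*Step 4: Mean square error.* For a fixed level, let $x_k$ be the value of $\hat p_t-\bar p$ in block $k$. Let $x'_k=\Phi_k(\bar p+x_k)-\bar p+\gamma_kz_k$ be its update before projection. Since $\Phi_k(\bar p)=\bar p$, (14) gives

$$\mathbb E|x_{k+1}|^2\le\mathbb E|x_k'|^2\le(1-2g_k)\mathbb E|x_k|^2+d\gamma_k^2\tau^2 . \tag{17}$$

Apply (13) with $u_k=2d\gamma_k\tau^2/m$, multiply by $K/T$, and sum over levels. This yields

$$\frac1T\sum_t\mathbb E|\hat p_t-p_t^*|^2\le C_\eta\mu .$$

With (16), this proves (5). By the Cauchy–Schwarz inequality, it also proves (6) when $\nu=1/K+\sqrt\mu$.

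*Step 5: Bias under Assumption 2.* The mean $H$ of the matrices $H_i$ is the derivative of $-D$ at the interior point $\bar p$. Its operator norm is therefore at most $L$, and $x\cdot Hx\ge m|x|^2$. As in (14), $I-\gamma_kH$ has norm at most $1-g_k$. With $c_1=2L/m$, we obtain

$$|\mathbb Ex_k'|\le(1-g_k)|\mathbb Ex_k|+c_1g_k\mathbb E|x_k|^2 . \tag{18}$$

Let $\pi_k=x_k'-x_{k+1}$ be the correction made by the projection. It satisfies $\pi_k\cdot(p-\bar p-x_{k+1})\le0$ for all $p\in P$. If $\pi_k\ne0$, take $p=\bar p+\pi_k/(L|\pi_k|)$ to get $\pi_k\cdot x_{k+1}\ge|\pi_k|/L$. Thus, in all cases,

$$|x_{k+1}|^2\le|x_k'|^2-2|\pi_k|/L .$$

Set $y_k=|\mathbb Ex_k|+c_1\mathbb E|x_k|^2$. Since $2c_1/L\ge1$, the decrease of the second term under projection pays for any increase of the first. By (17) and (18),

$$y_{k+1}\le|\mathbb Ex_k'|+c_1\mathbb E|x_k'|^2\le(1-g_k)y_k+c_1d\gamma_k^2\tau^2 .$$

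Let $\hat G=\frac1T\sum_t(\phi_t(\hat p_t)-\phi_t(p_t^*))$. By admissibility, each summand in block $k$ has mean at most $y_k$ in absolute value. Applying (13) as in Step 4 gives $|\mathbb E\hat G|\le C_\eta\mu$.

*Step 6: Fluctuation.* By (15) and the Cauchy–Schwarz inequality, $\hat G$ is a Lipschitz function of $(z_B)$, with squared Lipschitz constant at most $8K/(m^2T)$. By the Gaussian Poincaré inequality [20], an $\ell$-Lipschitz function of a $\mathcal N(0,\tau^2I)$ vector has variance at most $\ell^2\tau^2$. Hence

$$\operatorname{Var}\hat G\le\frac8{m^2\eta^2N^2}.$$

These bounds hold for every $\omega$, so $\|\hat G\|\le C_\eta(\mu+1/N)$. Combining this with (16) and $K\le N$ proves (6). ■

## APPENDIX B: PROOF OF PROPOSITION 1

The EVs can send constant messages and ignore those they receive, so it suffices to treat the game without messages.

Let $Q^j$ be the law of the projection of a standard Gaussian vector onto $P^j$. Every updated price of level $j$ has a density with respect to $Q^j$. This density depends continuously, in $L^1(Q^j)$, on the old price and the rates, which range over a compact set.

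Partition the unit ball and each $P^j$ into finitely many small cells, and modify the game in three ways.

1) In computing bills and these densities, replace prices and rates by representatives of their cells.
2) Replace each density by its $Q^j$-average on each cell.
3) Round $v$ down to a finite grid.

Along refining partitions whose diameters tend to zero, cell averages converge uniformly on compact subsets of $L^1(Q^j)$. There are finitely many updates. The change in the law of play, in total variation, therefore tends to zero uniformly over strategy profiles. For fine enough cells and grid, all expected total utilities change by at most $\varepsilon T/2$.

In the modified game, the position of a price within its cell is payoff-irrelevant noise. A type matters only through its finite list of feasible pairs of rate cell and value. Ignoring the finer information leaves a finite game with perfect recall, which has a Nash equilibrium. When the other EVs ignore that information, no EV gains by using it. The resulting profile is thus an equilibrium of the modified game and an $\varepsilon$-equilibrium of the original one. ■

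## REFERENCES

[1] Y. Gao, Y. Chen, C.-Y. Wang, and K. J. R. Liu, "A contract-based approach for ancillary services in V2G networks: Optimality and learning," in *Proc. IEEE INFOCOM*, 2013.

[2] L. Jia, L. Tong, and Q. Zhao, "An online learning approach to dynamic pricing for demand response," arXiv:1404.1325, 2014.

[3] P. Li, H. Wang, and B. Zhang, "A distributed online pricing strategy for demand response programs," arXiv:1702.05551, 2017.

[4] K. Amin, A. Rostamizadeh, and U. Syed, "Learning prices for repeated auctions with strategic buyers," in *Proc. NIPS*, 2013.

[5] Y. Dai, N. Golrezaei, and P. Jaillet, "Efficiency, feasibility, and incentive-awareness in constrained online resource allocation," arXiv:2507.09473, version of July 2026.

[6] Y. Kanoria and H. Nazerzadeh, "Incentive-compatible learning of reserve prices for repeated auctions," *Oper. Res.*, vol. 69, 2021.

[7] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. IEEE FOCS*, 2007.

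[8] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," in *Proc. ACM-SIAM SODA*, 2016.

[9] J. Liu, Z. Huang, and X. Wang, "Learning optimal reserve price against non-myopic bidders," in *Proc. NeurIPS*, 2018.

[10] J. Abernethy, R. Cummings, B. Kumar, S. Taggart, and J. Morgenstern, "Learning auctions with robust incentive guarantees," in *Proc. NeurIPS*, 2019.

[11] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[12] E. J. Green, "Noncooperative price taking in large dynamic markets," *J. Econ. Theory*, vol. 22, 1980.

[13] M. M. Pai, A. Roth, and J. Ullman, "An anti-folk theorem for large repeated games with imperfect monitoring," arXiv:1402.2801, 2014.

[14] Y. Sannikov and A. Skrzypacz, "Impossibility of collusion under imperfect monitoring with flexible production," *Amer. Econ. Rev.*, vol. 97, 2007.

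[15] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica*, vol. 91, no. 5, pp. 1727–1761, 2023.

[16] R. Wilson, "Auctions of shares," *Quart. J. Econ.*, vol. 93, 1979.

[17] A. Rustichini, M. A. Satterthwaite, and S. R. Williams, "Convergence to efficiency in a simple market with incomplete information," *Econometrica*, vol. 62, 1994.

[18] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford Univ. Press, 2013, ch. 3.
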